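# Lower Bounds for Skylines on Three or More Distributed Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many bits a coordinator must exchange with remote sites to compute the skyline of their data, when the number of rounds is unrestricted. Our main setting is the vertical partition: each of $d$ sites stores one coordinate of $n$ points, and the skyline has at most $k$ points. Zhang and Zhang proved an $\Omega(n)$ lower bound for $d=2$ and left higher dimensions for future work.

For $d\ge3$ and $2d\le k\le n$, we prove that randomized algorithms need $\Omega(dn\log(k/d))$ bits. A deterministic algorithm finds the IDs of the skyline points with $O(dn\log(dk))$ bits, so the bound is tight when also $k\ge d^{1+\epsilon}$ for a fixed $\epsilon>0$. For $d=3$, our hard instances cost only $O(n\log\log k)$ bits once any two sites are merged, so their hardness is invisible to two-party arguments. We also strengthen the known lower bound for the horizontal partition in the plane.

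## 1 Introduction

A skyline query returns the records of a table that no other record matches or beats on every attribute. The problem goes back to computational geometry [11] and is now a standard database operator [5].

The attributes often belong to different providers. Suppose one server knows the price of every apartment in a city, a second knows the commuting time, and a third knows a safety score. There may be millions of apartments and only a few hundred on the skyline. Can each of the others be dismissed with a constant number of bits? We show that in the worst case each one costs, up to a constant factor, as much as naming a skyline point that dominates it.

**The Coordinator Model and Previous Work.** A coordinator with no input has a private channel to each site. In a round it writes to some sites, and they reply. Messages are self-delimiting. A reply depends only on the site's input, public coins, and the earlier messages on its channel. The cost is the worst-case total number of bits.

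Zhang and Zhang [18] studied planar skylines in this model. For the *horizontal partition*, where each of $s$ sites holds some of the points, they gave an algorithm that sends $O(sk)$ points and a lower bound of $\Omega(sk)$ bits. For the *vertical partition*, where each site holds one coordinate of every point, they proved an $\Omega(n)$ lower bound. They also proposed a pruning heuristic in the line of [3]. We know of no stronger published lower bound for either setting with unrestricted rounds.

**The Skyline Problem.** For distinct $u,v\in\mathbb R^d$, we say that $u$ *dominates* $v$ if $u\succeq v$ coordinatewise. The skyline of a set of distinct points consists of its undominated points.

In the vertical partition the points have IDs $1,\dots,n$, and we ask only for the IDs on the skyline. Fetching their coordinates takes $O(dk)$ further words. Our lower bounds hold even for algorithms that know $n$ and $k$ and need only handle skylines of size at most $k$.

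**Our Contribution.** We prove the following results.

1. For the vertical partition with $d\ge3$ and $2d\le k\le n$, randomized algorithms need $\Omega(dn\log(k/d))$ bits (Section 3.1). In particular, three sites need $\Omega(n\log k)$ bits for $6\le k\le n$. This is our main result.
2. A deterministic algorithm for the vertical partition uses $O(dn\log(dk))$ bits and $O(\log n)$ rounds (Section 3.2). For fixed $\epsilon>0$, the complexity is therefore $\Theta(dn\log k)$ whenever $d\ge3$ and $\max\{2d,d^{1+\epsilon}\}\le k\le n$.
3. For the horizontal partition in the plane with $s\ge2$, $k\ge3$ and $n/(sk)$ above an absolute constant, randomized algorithms need $\Omega(sk\log\frac n{sk})$ bits (Section 2). This closes the logarithmic gap in [18] when coordinates have $O(\log n)$ bits and $n\ge(sk)^{1+\epsilon}$.

The third result is a short application of known tools. The main difficulty is the case $d=3$ of the first, where cutting the sites into two groups loses the hardness of our instances. Draisma, Kushilevitz and Weinreb [7] showed by counting Latin squares that such cuts can fail for a single three-party function. We need hardness for the conjunction of $\Theta(n)$ small instances, with a bound linear in $n$.

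We obtain it by combining two methods. The first is the information method for disjointness and AND–OR trees [4, 10], together with the prefix encoding behind the augmented-index tradeoffs of [6, 9]. The second is the Cauchy–Schwarz estimate of [2] for trilinear forms. Hiding a player's input behind such a form has also been used for one-way number-on-forehead protocols; see [16]. Our link between the two methods is Lemma 2, which uses hypercontractivity to turn the trilinear estimate into an information bound for fully interactive protocols.

**Preliminaries.** Write $[n]=\{1,\dots,n\}$. Logarithms are binary, and $\Delta$ is total variation distance. We use three standard facts.

* If $X_1,\dots,X_N$ are independent given $W$, then $\sum_j I(X_j;\Pi\mid W)\le I(X_1,\dots,X_N;\Pi\mid W)$.
* (Pinsker.) If $X$ is a uniform bit and $\Pi$ has law $P^x$ given $X=x$, then $\Delta(P^0,P^1)^2\le2I(X;\Pi)$.
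* (Hypercontractivity [13, Chapter 9].) Every $f:\{0,1\}^N\to\mathbb R$ satisfies $\sum_{J\subseteq[N]}3^{-|J|}\hat f(J)^2\le\|f\|_{4/3}^2$. Norms and Fourier coefficients refer to the uniform measure.

## 2 Horizontal Partition

We reduce from lopsided set disjointness (LSD). Alice has $A\subseteq[\kappa L]$ with $|A|=\kappa$, Bob has $X\subseteq[\kappa L]$, and they must decide whether $A\cap X=\emptyset$.

**Fact 1** ([14, Theorem 4]). *Fix $\delta>0$. In a bounded-error protocol for LSD, either Alice sends at least $\delta\kappa\log L$ bits or Bob sends at least $\kappa L^{1-O(\delta)}$ bits.*

Thus LSD costs $\Omega(\kappa\log L)$ bits for large enough $L$.

**The Reduction.** Let $\kappa=\lfloor(k-1)/2\rfloor$ and $L=\lfloor n/(sk)\rfloor$. Site 1 has a set $A$. For all consecutive elements $e<e'$ of $A\cup\{0,\kappa L+1\}$, it creates the point $(2e'-1,-2e-1)$. Each site $i\ge2$ has a set $X_i\subseteq[\kappa L]$. For each $x\in X_i$, it creates the point
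$$\Big(2x+\frac i{s+1},\;-2x+\frac i{s+1}\Big),$$
which we call a copy of $x$. There are at most $n$ points.

The point for $(e,e')$ dominates exactly the copies of those $x$ with $e<x<e'$. Copies of one element form a chain, and copies of different elements are incomparable. So the skyline has at most $2\kappa+1\le k$ points, and it contains a copy if and only if $A$ meets some $X_i$.

Given a skyline algorithm of cost $C$, we apply symmetrization [15, 17]. Let $\mu$ be any distribution on disjoint pairs $(A,X)$. Alice and Bob publicly pick a uniform $i\in\{2,\dots,s\}$. Bob plays site $i$ with $X_i=X$. Alice plays everyone else, drawing the other sets independently from $\mu(\cdot\mid A)$. If $A$ has probability zero, she takes them empty.

Her sets always miss $A$, so this protocol solves LSD on every input with probability $0.51$. When $(A,X)\sim\mu$, the input of the sites is independent of $i$. The expected cost under $\mu$ is therefore at most $C/(s-1)$.

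By the minimax theorem, some mixture of these protocols has expected cost at most $2C/(s-1)$ on every disjoint pair. If it is about to exceed $400C/(s-1)$ bits, stop and answer "intersecting". The success probability remains at least $0.505$, and constantly many repetitions amplify it. Fact 1 now gives the following.

**Theorem 1.** *There is a constant $c_0$ such that, for $s\ge2$, $k\ge3$ and $n\ge c_0sk$, the following holds. Any randomized algorithm that computes the skyline of at most $n$ horizontally partitioned planar points with probability $0.51$, whenever the skyline has at most $k$ points, needs $\Omega(sk\log\frac n{sk})$ bits. The number of rounds is unrestricted.*

After scaling by $s+1$, the coordinates are $O(\log n)$-bit integers. On such inputs, Algorithm 1 of [18] sends $O(sk\log n)$ bits. This matches Theorem 1 when $n\ge(sk)^{1+\epsilon}$.

## 3 Vertical Partition

### 3.1 A Lower Bound for Three or More Sites

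#### 3.1.1 A Three-Party Problem

We reduce from a problem that we call COVER. Its parameters are positive integers $m,g,\ell,q$, with two permitted settings:

* *small:* $\ell=1$ and $q=2$;
* *large:* $\ell\ge1$ and $q=2^{10\ell}$.

Let $B=2^\ell$, let $\mathbb F$ be the field with $q$ elements, and let $\mathbb F^*=\mathbb F\setminus\{0\}$. Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\{0,1\}^\ell$. We read $\ell$-bit strings as integers, most significant bit first.

There are $N=mg$ *slots*, arranged in $m$ rows of length $g$. Slot $j$ contains
$$a_j,b_j\in\mathbb F^*,\qquad w_j\in\mathbb F,\qquad c_j\in\{0,1\}^\ell .$$
Alice sees the vectors $(a,w)$, Bob sees $(b,w)$, and Carol sees $(a,b,c)$. The *height* of slot $j$ is $\pi(a_jb_jw_j)$. The slot is *high* if $c_j$ exceeds its height, and *low* otherwise.

If $g=1$, a row is *covered* when its slot is low. If $g\ge2$, a row is *covered* when at least one of its slots is high. The players are promised that at most one row is uncovered, and they must decide whether there is one. They write on a common blackboard, and the transcript and public coins determine the answer.

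**The Reduction.** Number the field elements $0,\dots,q-1$. For an integer $0\le e\le B$, define, using integer arithmetic,
$$\mathrm{pt}(a,b,w,e)=\big(a+q^2w,\;\;qb-q^2w,\;\;e-(B+1)(a+qb)\big).$$

**Observation 1.** *We have $\mathrm{pt}(a,b,w,e)\preceq\mathrm{pt}(a',b',w',e')$ if and only if $(a,b,w)=(a',b',w')$ and $e\le e'$.*

Indeed, adding the first two inequalities gives $a+qb\le a'+qb'$. The third gives the reverse, since $|e-e'|\le B$. Hence $(a,b)=(a',b')$. The first two inequalities then force $w=w'$, and the third forces $e\le e'$. The converse is immediate.

Let $g=\lfloor d/3\rfloor$, and divide the first $3g$ coordinates into $g$ blocks of three. We create three kinds of points.

* **Anchors.** There is one for each block $t$ and each $(a,b,w)\in\mathbb F^*\times\mathbb F^*\times\mathbb F$. Put $h=\pi(abw)$. Block $t$ of the anchor is $\mathrm{pt}(a,b,w,h)$ if $g=1$, and $\mathrm{pt}(a,b,w,B-1-h)$ if $g\ge2$. Its other coordinates equal a fixed positive integer exceeding every coordinate of $\mathrm{pt}$.
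* **Probes.** There is one for each row $i$. If the $t$-th slot of the row contains $(a,b,w,c)$, then block $t$ of the probe is $\mathrm{pt}(a,b,w,c)$ if $g=1$, and $\mathrm{pt}(a,b,w,B-c)$ if $g\ge2$. Leftover coordinates are $0$. We then subtract $i/(m+1)$ from every coordinate to make the points distinct.
* **Fillers.** These are fixed distinct points below all the others, bringing the total to $n$.

Anchors and fillers do not depend on the input. Alice knows the first coordinate of every block, Bob the second, and Carol the third. They can therefore simulate the $d$ sites by writing all replies on the blackboard, from which everyone can simulate the coordinator.

Anchors have integer coordinates, so the shift does not affect which anchors dominate a probe. By Observation 1, a probe is dominated by an anchor exactly when its row is covered. The probe of the one uncovered row cannot be dominated by another probe either, by transitivity.

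Hence the skyline has at most $g(q-1)^2q+1$ points, and it contains a probe exactly when some row is uncovered. A skyline algorithm of cost $C$ gives a protocol of cost $C$ for COVER. We will prove the following.

**Lemma 1.** *Suppose a protocol of cost $C$ solves COVER with probability $0.51$. Put $C^*=C$ in the small setting and $C^*=C+N$ in the large setting. Then $C^*\ge10^{-7}\ell N$.*

The idea is to make each slot compute the AND of two hidden bits. One is at a position of $c_j$ that Carol does not know. The other is in the height, which no player knows. We show that each bit of information about either kind costs $\Omega(\ell)$ bits of communication.

Fix the public coins, and stop the protocol after $C$ bits on inputs outside the promise. The transcript $\Pi$ then takes at most $2^C$ values. For each value $\tau$ there are $0/1$-valued functions with
$$\mathbf 1\{\Pi=\tau\}=F_\tau(a,w)\,G_\tau(b,w)\,H_\tau(a,b,c).\tag{1}$$

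#### 3.1.2 The Cost of Revealing Heights

**Lemma 2.** *Fix $c$, and fix two heights $h_j^0,h_j^1$, possibly equal, for each slot $j$. Let $a,b\in(\mathbb F^*)^N$ and $\beta\in\{0,1\}^N$ be independent and uniform. Given these, draw the $w_j$ independently and uniformly subject to $\pi(a_jb_jw_j)=h_j^{\beta_j}$. Then*
$$I(\beta;\Pi\mid a,b)\le4C^*/\ell .$$

*Proof.* In the small setting the information is at most $C$. Consider the large setting. For $f:\{0,1\}^N\to\mathbb R$, put
$$\|f\|_*^2=\sum_{J\subseteq[N]}3^{\ell|J|}\hat f(J)^2 .$$
Let $p_{\tau,a,b}(\beta)=\Pr[\Pi=\tau\mid a,b,\beta]$. We first show that for every $\tau$,
$$\mathbb E_{a,b}\,\|p_{\tau,a,b}\|_*^2\le2^N.\tag{2}$$

Since $a_jb_j\ne0$, the density of $w_j$ with respect to the uniform measure on $\mathbb F$ is $B\cdot\mathbf 1\{\pi(a_jb_jw_j)=h_j^{\beta_j}\}$. Fix $J\subseteq[N]$ and define
$$\phi_j(v)=\frac B2\Big(\mathbf 1\{\pi(v)=h_j^0\}\pm\mathbf 1\{\pi(v)=h_j^1\}\Big),$$
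with the minus sign exactly when $j\in J$. By (1), with $w$ now uniform in $\mathbb F^N$,
$$\hat p_{\tau,a,b}(J)=H_\tau(a,b,c)\;\mathbb E_w\Big[F_\tau(a,w)G_\tau(b,w)\prod_j\phi_j(a_jb_jw_j)\Big].$$

Let $w'$ be an independent copy of $w$. Let $M_j$ be the $\mathbb F^*\times\mathbb F^*$ matrix with entries $M_j(x,y)=\phi_j(xyw_j)\phi_j(xyw_j')$. Squaring and dropping $H_\tau$ gives
$$
\begin{aligned}
\mathbb E_{a,b}\,\hat p_{\tau,a,b}(J)^2
&\le\mathbb E_{w,w'}\mathbb E_{a,b}\Big[F_\tau(a,w)F_\tau(a,w')\,G_\tau(b,w)G_\tau(b,w')\prod_jM_j(a_j,b_j)\Big]\\
&\le\prod_j\mathbb E_{w_j,w_j'}\frac{\|M_j\|}{q-1},
\end{aligned}\tag{3}
$$
where $\|\cdot\|$ is the spectral norm. For the last step, fix $w,w'$. The inner expectation is then $(q-1)^{-2N}$ times the bilinear form of $\bigotimes_jM_j$ on two $0/1$ vectors, each of Euclidean length at most $(q-1)^{N/2}$.

Let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. The characters trivial on $\ker\pi$ are $v\mapsto\psi(\lambda v)$, for $\lambda$ in a set $\Lambda$ of size $B$. If $\pi(v_h)=h$, then
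$$B\cdot\mathbf 1\{\pi(v)=h\}=\sum_{\lambda\in\Lambda}\psi(\lambda v_h)\psi(\lambda v).$$
So $\phi_j(v)=\sum_{\lambda\in\Lambda}\gamma_\lambda\psi(\lambda v)$ with $|\gamma_\lambda|\le1$, where $\gamma_0=0$ if $j\in J$ and $\gamma_0=1$ otherwise. Therefore
$$M_j(x,y)=\sum_{\lambda,\lambda'\in\Lambda}\gamma_\lambda\gamma_{\lambda'}\,\psi\big(xy(\lambda w_j+\lambda'w_j')\big).$$

The matrix $(\psi(xyz))_{x,y\in\mathbb F^*}$ has norm $q-1$ if $z=0$. Otherwise it is a submatrix of a $q\times q$ Hadamard matrix and has norm at most $\sqrt q$. For $(\lambda,\lambda')\ne(0,0)$, the element $\lambda w_j+\lambda'w_j'$ is uniform in $\mathbb F$. Hence
$$\mathbb E\frac{\|M_j\|}{q-1}\le\gamma_0^2+B^2\Big(\frac1q+\frac1{\sqrt q}\Big)\le\gamma_0^2+\eta,\qquad\text{where }\eta=2\cdot8^{-\ell}.$$
So (3) is at most $\eta^{|J|}(1+\eta)^{N-|J|}$. Summing over $J$ with weights $3^{\ell|J|}$ gives $(1+\eta+3^\ell\eta)^N\le2^N$. This proves (2).

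Next let $f\ge0$ have mean $1$. Hypercontractivity and Hölder's inequality give
$$\sum_J3^{-|J|}\hat f(J)^2\le\|f\|_{4/3}^2\le\|f\|_1\|f\|_2=\|f\|_2 .$$
By Parseval's identity and Hölder's inequality again,
$$\|f\|_2^2=\sum_J\big(3^{-|J|}\hat f(J)^2\big)^{\frac\ell{\ell+1}}\big(3^{\ell|J|}\hat f(J)^2\big)^{\frac1{\ell+1}}\le\|f\|_2^{\frac\ell{\ell+1}}\,\|f\|_*^{\frac2{\ell+1}}.$$
Thus $\|f\|_2^{\ell+2}\le\|f\|_*^2$. By Jensen's inequality,
$$\mathbb E_\beta[f\log f]\le\log\|f\|_2^2\le\frac4{\ell+2}\log\|f\|_* .\tag{4}$$

Apply (4) to the posterior density $f=p_{\tau,a,b}/\Pr[\Pi=\tau\mid a,b]$ of $\beta$. Averaged over $(a,b,\Pi)$, the left side is $I(\beta;\Pi\mid a,b)$. By (2), the average of $\|f\|_*$ is at most
$$\sum_\tau\mathbb E_{a,b}\|p_{\tau,a,b}\|_*\le2^{C+N/2}.$$
By concavity of the logarithm, $I(\beta;\Pi\mid a,b)\le\frac4{\ell+2}(C+N/2)\le4C^*/\ell$. ∎

#### 3.1.3 Changing One Slot

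We use the following form of the cut-and-paste property.

**Lemma 3.** *Fix $a,b$. Let $\mu_0,\mu_1$ be laws for $c$, and let $\nu_0,\nu_1$ be laws for $w$. If $P^{xy}$ is the law of $\Pi$ under $\mu_x\times\nu_y$, then*
$$\Delta(P^{00},P^{11})\le\Delta(P^{00},P^{10})+\Delta(P^{00},P^{01}).$$

*Proof.* For $\tau$ in the support of $P^{00}$, put $r=P^{10}(\tau)/P^{00}(\tau)$ and $r'=P^{01}(\tau)/P^{00}(\tau)$. By (1), $P^{11}(\tau)/P^{00}(\tau)=rr'$. Average the inequality $(1-rr')_+\le(1-r)_++(1-r')_+$ over $\tau\sim P^{00}$. ∎

**The Input Distribution.** Draw $a,b$ uniformly. Independently give each slot a *label* $(l_j,u_j)$, where $l_j$ is uniform in $[\ell]$ and $u_j$ is a uniform string of length $l_j-1$. To generate slot $j$ in *state* $(\alpha_j,\beta_j)\in\{0,1\}^2$, make two independent choices.

* Let $c_j$ be $u_j$, followed by $\alpha_j$, followed by $\ell-l_j$ uniform bits.
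* Draw $w_j$ uniformly subject to the height being $1^\ell$ if $\beta_j=0$, and $u_j\,0\,1^{\ell-l_j}$ if $\beta_j=1$.

The slot is high exactly when its state is $11$.

Fix a set $T$ of *frozen* slots, which have state $11$. The other $N'=N-|T|\ge1$ slots are *free*. Each free slot independently receives a uniform *mode* $D_j\in\{1,2\}$. In mode 1, $\alpha_j$ is uniform and $\beta_j=0$. In mode 2, $\alpha_j=0$ and $\beta_j$ is uniform. All free slots are therefore low.

Let $W$ consist of $a$, $b$, the modes, and the labels of all slots that are not in mode 1. Given $W$, the slots are independent, and $c$ is independent of $(\beta,w)$.

For a free slot $j$, let $V_j$ be $W$ with $D_j$ removed and with the label of $j$ always included. Then $V_j$ is independent of $D_j$. Let $P_j^\sigma$ be the law of $\Pi$ given $V_j$ when slot $j$ is generated in state $\sigma$ and all other slots are generated as above.

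**Lemma 4.** *For any two states $\sigma,\sigma'$ and a uniformly random free slot $j$,*
$$\mathbb E_{j,V_j}\,\Delta(P_j^\sigma,P_j^{\sigma'})\le12\sqrt{C^*/(\ell N')}.$$

*Proof.* We begin with mode 1. The $c_j$ are independent given $W$, so
$$\sum_{j\notin T}\tfrac12\,I(c_j;\Pi\mid W,D_j=1)\le I(c;\Pi\mid W)\le C.$$
Given $D_j=1$, the string $c_j$ is uniform and the height is $1^\ell$, whatever the value of $l_j$. So $l_j$ is independent of $(W,c,w)$. The label and $\alpha_j$ are then just a random prefix of $c_j$ and the bit that follows it. By the chain rule,
$$I(c_j;\Pi\mid W,D_j=1)=\ell\cdot I(\alpha_j;\Pi\mid V_j,D_j=1).$$
Pinsker's inequality gives
$$\sum_{j\notin T}\mathbb E\,\Delta(P_j^{00},P_j^{10})^2\le4C/\ell.\tag{5}$$

For mode 2, the $\beta_j$ are independent of each other and of $c$ given $W$. Hence
$$\sum_{j\notin T}\tfrac12\,I(\beta_j;\Pi\mid V_j,D_j=2)\le I(\beta;\Pi\mid W)\le I(\beta;\Pi\mid W,c).$$
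Fix $c$ and all of $W$ except $(a,b)$. Then $(a,b)$ is still uniform, and each slot in mode 2 chooses between two fixed heights by an independent uniform bit. Every other slot has a fixed height, which we view as a choice between two equal heights by a dummy bit. Lemma 2 bounds the last quantity by $4C^*/\ell$. Therefore
$$\sum_{j\notin T}\mathbb E\,\Delta(P_j^{00},P_j^{01})^2\le16C^*/\ell.\tag{6}$$

Put $\theta=\sqrt{C^*/(\ell N')}$. By (5), (6) and Cauchy–Schwarz, $P_j^{10}$ and $P_j^{01}$ are at expected distance at most $2\theta$ and $4\theta$ from $P_j^{00}$, respectively.

Given $V_j$ and the state of $j$, the vectors $c$ and $w$ are independent. Changing $\alpha_j$ affects only the law of $c$, and changing $\beta_j$ affects only the law of $w$. By Lemma 3, $P_j^{11}$ is at expected distance at most $6\theta$ from $P_j^{00}$. The triangle inequality finishes the proof. ∎

#### 3.1.4 Completing the Proof

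*Proof of Lemma 1.* Put $\xi=12\sqrt{2C^*/(\ell N)}$. We give two input distributions that do not depend on the coins. In the first all rows are covered, and in the second exactly one is uncovered. We show that for every setting of the coins, the two laws of $\Pi$ are within distance $2\xi$. Success probability $0.51$ then requires $2\xi\ge0.02$, which implies $C^*\ge10^{-7}\ell N$.

*Case $g=1$.* Take $T=\emptyset$ and a uniformly random slot $j$. Generate it in state $00$ for the first distribution and in state $11$ for the second. Lemma 4 bounds the distance by $\xi$.

*Case $g\ge2$.* Pick a uniformly random row and a uniformly random ordered pair $(j,j')$ of distinct slots in it. Freeze one uniformly random slot in every other row, and call this set $T_0$. Generate all slots outside $T_0\cup\{j,j'\}$ as free slots.

Condition on $j,j',T_0,a,b$, on the modes of these free slots, and on the labels of all slots not in mode 1, including $j$ and $j'$. Let $Q(\sigma,\sigma')$ be the conditional law of $\Pi$ when $j$ and $j'$ have states $\sigma$ and $\sigma'$.

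Given $T=T_0\cup\{j'\}$, the slot $j$ is uniform among the $m(g-1)\ge N/2$ slots outside $T$, and the rest of our conditioning is exactly $V_j$. The same holds with $j$ and $j'$ exchanged. So Lemma 4 gives
$$\mathbb E\,\Delta\big(Q(11,11),Q(01,11)\big)\le\xi,\qquad\mathbb E\,\Delta\big(Q(11,11),Q(11,10)\big)\le\xi .$$
The first change affects only $c$, and the second only $w$. By Lemma 3,
$$\mathbb E\,\Delta\big(Q(11,11),Q(01,10)\big)\le2\xi .$$
With states $(11,11)$, every row has a high slot. With states $(01,10)$, the chosen row is the only one without a high slot. These are the two required distributions. ∎

We now choose the parameters. Let $g=\lfloor d/3\rfloor$ and $m=\lfloor n/2\rfloor$, so that $N=\Omega(dn)$. If there are at most $k/3$ anchors, then the anchors and probes number at most $n$, and the skyline has at most $k$ points.

The small setting has $2g\le k/3$ anchors when $k\ge2d$. Lemma 1 gives $C=\Omega(N)$, which suffices if $k/d<2^{30}$.

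Otherwise use also the large setting with $\ell=\lfloor\frac1{30}\log(k/d)\rfloor$. It has at most $gq^3\le k/3$ anchors, and Lemma 1 gives $C+N=\Omega(N\log(k/d))$. We already know that $N=O(C)$, so we obtain the main theorem.

**Theorem 2.** *Let $d\ge3$ and $2d\le k\le n$, and let each of $d$ sites hold one coordinate of $n$ points. Any randomized algorithm that identifies the skyline with probability $0.51$, whenever the skyline has at most $k$ points, needs $\Omega(dn\log(k/d))$ bits. The constant is absolute. The bound holds for any number of rounds, and even if every site sees all messages.*

**A comparison to two-party arguments.** Let $d=3$. Our proof shows that $\Omega(n\log k)$ bits are needed just to decide whether $n$ points are all dominated by a publicly known set of at most $k$ points.

Suppose any two of the three sites are merged. For each point, the merged site can compute the largest value of the missing coordinate at which the point is still dominated, if there is one. This value is a coordinate of a public point. After passing to ranks, the task is the AND of $n$ comparisons of $O(\log k)$-bit integers.

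One comparison costs $O(\log\log k)$ bits with constant error [12]. An AND of $n$ bits can be computed with $O(n)$ noisy evaluations [8]. So each of the three cuts costs $O(n\log\log k)$ bits, and the cost per point falls exponentially.

### 3.2 An Algorithm

The heuristic of [18] sorts each column into groups and fetches whole groups of points. We keep the groups but send only group numbers. The coordinator then prunes on the resulting grid, in the manner of [1]. The algorithm does not need to know $k$.

**Algorithm 1: Repeated Grid Pruning.** Start with $R=[n]$ and $\rho=2$, and repeat the following steps.

1. Each site sorts its values of the points in $R$. With $z=\lceil|R|/\rho\rceil$, it takes the values at positions $z,2z,\dots$ as splitters.
2. The distinct splitters and the open intervals they determine form at most $2\rho+1$ groups. The site numbers them from $1$ in increasing order, so that splitters get the even numbers. It sends the group number of each point of $R$, in order of ID.
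3. The coordinator discards $p$ if some other point of $R$ has, in every coordinate, either a larger group number than $p$ or the same even group number. Let $R'$ be the set of remaining points.
4. If $\rho\ge|R|$, it outputs $R'$ and stops.
5. If $|R'|>|R|/2$, it replaces $\rho$ by $\rho^2$. It sends every site this decision and a bitmap of $R'$ within $R$. Everyone sets $R=R'$.

**Correctness.** Only dominated points are discarded, so $R$ always contains the skyline. When $\rho\ge|R|$, every value is a splitter, and every dominated point is discarded.

**Communication cost.** An open interval contains at most $z-1<|R|/\rho$ points. A dominated point that survives must share an open interval, in some coordinate, with a skyline point that dominates it. Hence
$$|R'|\le k+kd\,|R|/\rho .$$
If $\rho\ge4kd$ and the algorithm does not stop, then $|R|>4k$, and so $|R'|\le|R|/2$. Thus $\rho$ is squared only while $\rho<4kd$, and it never exceeds $(4kd)^2$.

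An iteration costs $O(d|R|\log\rho)$ bits. Over the iterations that halve $R$, the sizes $|R|$ sum to at most $2n$. Over those that square $\rho$, the values $\log\rho$ sum to at most $2\log(4kd)$. There is one final iteration. There are at most $\log n$ halvings, and $O(\log\log n)$ squarings because squaring requires $\rho<n$.

**Theorem 3.** *Under the vertical partition with $d$ sites, Algorithm 1 deterministically finds the IDs of the skyline of $n$ points with $O(dn\log(dk))$ bits and $O(\log n)$ rounds, where $k$ is the skyline size.*

If $k\ge d^{1+\epsilon}$ for a fixed $\epsilon>0$, then $\log(k/d)$ and $\log(dk)$ are both $\Theta(\log k)$. Theorem 3 then matches Theorem 2.

## 4 Conclusion

For the vertical partition with $d\ge3$ and $\max\{2d,d^{1+\epsilon}\}\le k\le n$, identifying the skyline costs $\Theta(dn\log k)$ bits. In this range, randomization and unlimited interaction improve on repeated grid pruning by at most a constant factor. For the horizontal partition in the plane, the $O(sk)$-point algorithm of [18] is optimal in bits when coordinates have $O(\log n)$ bits and $n$ is polynomially larger than $sk$.

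Our vertical lower bound needs three coordinates. It does not match our upper bound when $k\le d^{1+o(1)}$. We also leave open how few rounds suffice to reach the optimal number of bits.
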